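\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\card}{\operatorname{card}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\eps}{\varepsilon}

\title{Minimax Bounds on the Rate of Moment Convergence in Linear Regression, and the Role of the Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Afendras and Markatou proved that the moments of the ordinary least squares estimators converge to normal moments, and asked how the design affects the rate. We study how fast the first $m\ge4$ moments can approach the same normal moments when any estimator may be used. The number of regressors is fixed. The errors are independent, not necessarily identically distributed, with a common unknown variance in $[1/2,2]$ and uniformly bounded moments of order $6m$. Let $a_1,\ldots,a_n$ be the normalized least squares weights, let $\tau$ be the smallest $t$ such that at least $1/t$ of them lie in $[-t,t]$, and put $\omega=\tau+(\sum a_i^6)^{1/2}$. For every design we construct a randomized estimator whose worst-case moment error is $O(\omega)$; that of least squares has order $\sum|a_i|^3$. We prove that, as $\omega\to0$, no estimator improves on $\omega$ by more than a logarithmic factor, and that $\omega$ is the exact order if $\max a_i^2=O(\omega)$. Thus the optimal rate depends on the observations that least squares uses least. It is $n^{-1/2}$ for a mean, $n^{-3/4}$ for the slope of a linear trend, and $n^{-1}$ for the difference of two means in a balanced layout with three groups.
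\end{abstract}

\section{Introduction}
\label{sec:intro}

Approximations to the risk of a regression procedure often replace the moments of an estimator by those of its normal limit. We consider this replacement in the linear model
\begin{equation}
\label{eq.model}
\bm Y=\X\bm\beta+\bm\eps,
\end{equation}
where $\X=(\bm x_1,\ldots,\bm x_n)^T\in\RR^{n\times p}$ is nonrandom and has rank $p$. The errors $\eps_i$ are independent, with mean zero and a common variance $\sigma^2$, and their distributions may differ. The Ordinary Least Squares (OLS) estimator is $\bm b=(\X^T\X)^{-1}\X^T\bm Y$. Take a nonzero $\bm\alpha\in\RR^p$, rescaled so that $\bm\alpha^T(\X^T\X)^{-1}\bm\alpha=1$, and set $\theta\doteq\bm\alpha^T\bm\beta$, $\hat\theta\doteq\bm\alpha^T\bm b$ and $\bm a\doteq\X(\X^T\X)^{-1}\bm\alpha$. Then
\begin{equation}
\label{eq.weights}
\hat\theta-\theta=\sum_{i=1}^na_i\eps_i,\qquad \sum_{i=1}^na_i^2=1,
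\end{equation}
and the normal approximation to $\hat\theta-\theta$ is $\sigma Z$, where $Z\sim N(0,1)$.

The case $a_i=n^{-1/2}$, with independent and identically distributed (iid) errors, is the canonical Central Limit Theorem (CLT). There the integer moments converge at the rate $n^{-1/2}$ \citep{Bahr1965}; for absolute moments see also \citet{Hall1982}. \citet{AM2016} proved moment convergence for general designs, and showed that in the canonical case the even moments have the rate $n^{-1}$, while $n^{-1/2}$ is sharp for the odd ones. They gave designs with slower convergence, and left the effect of $\X$ on the rate as an open problem. Their slowly converging second moments are caused by a deterministic normalizing constant, and the scaling in \eqref{eq.weights} removes this effect. For $p=1$ it coincides with their normalization by $\mathbf D_n=(\X^T\X)^{1/2}$.

These results concern one estimator. We ask how far the rates can be improved by changing the estimator, while the design and the limit $\sigma Z$ are kept. Two lines of earlier work suggest opposite answers. By the convolution theorem \citep{Hajek1970}, an efficient estimator is asymptotically unique. In smooth parametric models even the $n^{-1/2}$ term of its distribution is determined, up to bias \citep{Pfanzagl1979}; a recent second-order convolution theorem is given by \citet{HTH2026}. On the other hand, OLS is often inefficient under skewed errors, since quadratic functions of the residuals can reduce its variance \citep{Koopmann1982,PP2024}. Neither line gives a rate that is uniform over unknown error distributions. Faster normal approximation is also known to result from a choice of the weights \citep{KS2012} or from a transformation of a studentized statistic \citep{Hall1992}, but these change the design or the quantity being approximated. We know of no earlier minimax result for the rate of moment convergence in \eqref{eq.model}.

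Our answer involves the quantities
\begin{equation}
\label{eq.omega}
\tau\doteq\min\big\{t>0:\ \card\{i:|a_i|\le t\}\ge1/t\big\},\qquad
\omega\doteq\tau+\Big(\sum_{i=1}^na_i^6\Big)^{1/2},\qquad a_*\doteq\max_i|a_i|.
\end{equation}
We have $1/n\le\tau\le\min\{1,\sqrt{2/n}\}$ and $\omega\le\tau+a_*^2$. Hence $\omega\to0$ under the usual condition $a_*\to0$ for asymptotic normality.

The rest of the paper is arranged as follows. Section~\ref{sec:lower} defines the family of models, in which $\sigma^2\in[1/2,2]$ and a moment of the errors is bounded. It shows that, for small $\omega$, every estimator has worst-case error at least of order $\omega/\log(e+a_*^2/\omega)$ in one of its first four moments. Section~\ref{sec:upper} constructs, for fixed $p$ and with $6m$ error moments, a randomized estimator whose first $m$ moments have error $O(\omega)$. Section~\ref{sec:rate} evaluates the optimal rate in the canonical case and for several designs, and Section~\ref{sec:disc} discusses what remains open.

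\section{A lower bound for all estimators}
\label{sec:lower}

Our first question is the following. {\it How close can the moments of $T-\theta$ be to those of $\sigma Z$, if $T$ is an arbitrary estimator?} Estimators and statistics are allowed to use auxiliary randomization.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_q$ for the $L^q$ norm. For independent centered random variables (rv's) $\eta_i$ and $q\ge2$, the Marcinkiewicz--Zygmund and Minkowski inequalities give
\begin{equation}
\label{eq.MZ}
\Big\|\sum\eta_i\Big\|_q\le C_q\Big(\sum\|\eta_i\|_q^2\Big)^{1/2}.
\end{equation}
Let $M_R$ be a constant such that $\E|\eta|^R\le M_R/2$ for every centered rv $\eta$ whose cumulants all lie in $[-2,2]$. The next definition is a uniform version of the family $\mathcal{LM}(R)$ of \citet{AM2016}.

\begin{definition}
\label{def.LM}
Let $R\ge4$ and $M\ge M_R$. For a given design, $\mathcal{LM}(R,M)$ consists of the models \eqref{eq.model} with $\bm\beta\in\RR^p$, $\sigma^2\in[1/2,2]$ and $\max_i\E|\eps_i|^R\le M$. For an integer $4\le m\le R$ we set
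\[
\Delta_m(T)\doteq\sup_{\mathcal{LM}(R,M)}\ \max_{r=1,\ldots,m}\big|\E(T-\theta)^r-\E(\sigma Z)^r\big|,
\qquad \Delta_m^*\doteq\inf_T\Delta_m(T),
\]
with $\Delta_m(T)=\infty$ if one of these moments does not exist.
\end{definition}

The $j$th cumulant of $\hat\theta-\theta$ is $O(\sum|a_i|^j)$. The third equals $\sum|a_i|^3$ when each $\eps_i$ is a centered Poisson rv of variance one, taken with the sign of $a_i$. Therefore
\begin{equation}
\label{eq.OLS}
\Delta_m(\hat\theta)\asymp\sum_{i=1}^n|a_i|^3\ge n^{-1/2},
\end{equation}
which is the benchmark for what follows.

We average over a prior and integrate by parts, as in the van Trees inequality \citep{GL1995}, using higher derivatives in the manner of \citet{Bhatt1946}. In the rest of this section $c$ and $C$ denote positive absolute constants. Define the Hermite polynomials by $\sum_jH_j(x)s^j/j!=\exp(sx-\sigma^2s^2/2)$.

\begin{lemma}
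\label{lem.three}
Suppose that $\Delta\doteq\Delta_4(T)<\infty$, and let expectations include a prior on $\mathcal{LM}(R,M)$. Let $\tilde\theta$ be a statistic such that $L\doteq\tilde\theta-\theta$ has all moments, and put $W\doteq T-\tilde\theta$. Assume that there are $\varrho>0$ and rv's $D_1,D_2,D_3$ such that $|\E H_4(L)|\le C\varrho^4$ and, for $j=1,2,3$,
\begin{equation}
\label{eq.parts}
\|D_j\|_4\le C\varrho^j,\qquad \E\{H_j(L)g\}=\E(D_jg)\ \text{ for every statistic } g\in L^{4/3}.
\end{equation}
Then
\begin{equation}
\label{eq.three}
\E W^2\le C\big(\Delta+|\E H_2(L)|+\E D_1^2\big),\qquad
|\E H_3(L)|\le C\big(\Delta+\varrho^4+\E W^2\big).
\end{equation}
\end{lemma}

\begin{proof}
We have $W\in L^4$, and $|\E H_r(L+W)|\le C\Delta$ for $r=2,3,4$. Since $H_r(L+W)=\sum_j\binom rjH_j(L)W^{r-j}$, it follows that
\[
\Big|\E W^r+\sum_{j=1}^{r-1}\binom rj\E(D_jW^{r-j})+\E H_r(L)\Big|\le C\Delta .
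\]
The case $r=2$ gives the first inequality. With $x=\|W\|_4$, the case $r=4$ gives $x^4\le C(\Delta+\varrho x^3+\varrho^2x^2+\varrho^3x+\varrho^4)$, so that $x^4\le C(\Delta+\varrho^4)$. Finally, the case $r=3$ gives
\[
|\E H_3(L)|\le C\Delta+\|W\|_2\,\|W^2+3D_1W+3D_2\|_2\le C\Delta+C\|W\|_2(\Delta+\varrho^4)^{1/2},
\]
and the second inequality follows.
\end{proof}

\begin{theorem}
\label{theo.lower}
Let $4\le m\le R$ and $M\ge M_R$. There is an absolute constant $c>0$ such that, for every design and every $\bm\alpha$,
\[
\text{\rm(a)}\quad\Delta_m^*\ge c\tau;\qquad\qquad
\text{\rm(b)}\quad\Delta_m^*\ge\frac{c\,\omega}{\log(e+a_*^2/\omega)}\quad\text{if }\ \omega\le c .
\]
\end{theorem}

\begin{proof}
Fix $T$ with $\Delta=\Delta_4(T)<\infty$. We only use the parameters $\bm\beta=\theta(\X^T\X)^{-1}\bm\alpha$, for which $\E\bm Y=\theta\bm a$. Derivatives of likelihoods are taken in $\theta$, with the data fixed.

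(a) We build a submodel in which the variance changes with $\theta$ and OLS is almost sufficient. Let $\kappa=c_0\tau$, where $c_0\in(0,1/2]$ will be chosen at the end; the constants $C$ do not depend on it. Put $K=\{i:|a_i|<\kappa\}$, $k=\card K$ and $\nu=\sum_{i\notin K}a_i^2$. By \eqref{eq.omega}, $k<1/t$ for every $t\in(\kappa,\tau)$. Thus $k\le1/\tau$, and
\begin{equation}
\label{eq.few}
(k+1)\kappa^2\le2c_0\kappa,\qquad 0\le1-\nu\le c_0\kappa\le1/4 .
\end{equation}
Let $\sigma^2=1+\kappa\theta$. For $i\in K$ take $Y_i\sim N(a_i\theta,\sigma^2)$, and for $i\notin K$ take
\[
Y_i=\frac{\kappa}{a_i}N_i-\frac{a_i}{\kappa},\qquad N_i\sim\text{Poisson}\big(\sigma^2a_i^2/\kappa^2\big).
\]
Every $Y_i$ has mean $a_i\theta$ and variance $\sigma^2$. For $i\notin K$, its cumulant of order $j\ge2$ is $\sigma^2(\kappa/a_i)^{j-2}$. So the model belongs to $\mathcal{LM}(R,M)$ when $\sigma^2\in[1/2,2]$. Give $\sigma^2$ the prior density proportional to $\exp\{-(x-1/2)^{-1}(2-x)^{-1}\}$ on $(1/2,2)$. All logarithmic derivatives of this density have finite moments of every order.

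Set $\tilde\theta=\nu^{-1}\sum_{i\notin K}a_iY_i$, $s=\sigma^2/\nu$ and $\bar\kappa=\kappa/\nu$. Given $\theta$, the rv $L$ is centered, with cumulants $s\bar\kappa^{j-2}$, $j\ge2$. By \eqref{eq.few}, $0\le s-\sigma^2\le Cc_0\kappa$, and hence
\[
|\E H_2(L)|\le Cc_0\kappa,\qquad \E H_3(L)\ge\kappa/2,\qquad|\E H_4(L)|\le C\kappa^2 .
\]
Let $f$ be the likelihood of the Poisson observations, and put $P_j=s^jf^{(j)}/f$. From $f'/f=L/s$, $L'=-1$ and $s'=\bar\kappa$ we get
\[
P_1=L,\qquad P_2=L^2-\bar\kappa L-s,\qquad P_3=L^3-3\bar\kappa L^2+(2\bar\kappa^2-3s)L+2\bar\kappa s .
\]
So $P_1=H_1(L)$, and $\|P_j-H_j(L)\|_4\le C\kappa$ for $j=2,3$. Let $\Pi$ be the product of the prior density of $\theta$ and the likelihood of the normal observations. The joint density is $f\Pi$. Integration by parts in $\theta$ gives the identity in \eqref{eq.parts}, with
\[
D_j=H_j(L)-P_j+(-1)^j(s^j\Pi)^{(j)}/\Pi ;
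\]
the use of Fubini's theorem is justified by the bounds that follow.

The function $\log(s^j\Pi)$ is a sum of $k+2$ terms. Since $|a_i|<\kappa$ on $K$, the $l$th derivative of each term has $L^{12}$ norm at most $C\kappa^l$, $l\le3$. Moreover, the $k$ normal scores are independent and centered given $\theta$. By \eqref{eq.MZ} and \eqref{eq.few}, the $l$th derivative of $\log(s^j\Pi)$ has $L^{12}$ norm at most $C(c_0\kappa)^{l/2}$. Therefore $\|D_1\|_4\le C(c_0\kappa)^{1/2}$ and $\|D_2\|_4+\|D_3\|_4\le C\kappa$. Lemma~\ref{lem.three} applies with $\varrho=\kappa^{1/3}$, and gives
\[
\kappa/2\le C\big(\Delta+\kappa^{4/3}+c_0\kappa\big)\le C\Delta+2Cc_0^{1/3}\kappa .
\]
A sufficiently small $c_0$ proves (a).

(b) We now use a skewness that is too small to be detected. Fix a smooth, odd, compactly supported function $\chi$ with $|\chi|\le1/2$, $\E Z\chi(Z)=0$ and $\E Z^3\chi(Z)>0$. Put $\varrho=(\sum a_i^6)^{1/6}\ge a_*$ and $\gamma_i=a_i^3/\varrho^3$, so that $\sum\gamma_i^2=1$. For $t\in[0,1]$, let $\E_t$ refer to the prior $\theta\sim N(0,a_*^{-4})$ and to errors whose joint density, relative to the standard normal law, is
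\[
\Lambda_t=\prod_{i=1}^n\{1+t\gamma_i\chi(\eps_i)\}.
\]
These models belong to $\mathcal{LM}(R,M)$, with $\sigma=1$. For $\tilde\theta=\hat\theta$ we have $\E_tH_2(L)=\E_tH_4(L)=0$ and $\E_tH_3(L)=t\varrho^3\E Z^3\chi(Z)$.

The $N(\theta\bm a,\mathbf I_n)$ likelihood $f$ satisfies $f^{(j)}=H_j(L)f$. So the identity in \eqref{eq.parts} holds with $D_j=(-1)^j\Pi^{(j)}/\Pi$, where $\Pi$ is the prior density times $\Lambda_t$, evaluated at $\bm\eps=\bm Y-\theta\bm a$. The $j$th derivative of the $i$th term of $\log\Lambda_t$ is bounded by $C|a_i|^j|\gamma_i|$. For $j=1,2$ its mean is $O(|a_i|^j\gamma_i^2)$, because $\E\chi'(Z)=\E\chi''(Z)=0$. By \eqref{eq.MZ}, $\|(\log\Pi)^{(j)}\|_{12}\le Ca_*^j$ for $j=1,2$. Also $|(\log\Pi)'''|\le C\sum|a_i^3\gamma_i|=C\varrho^3$. Thus Lemma~\ref{lem.three} applies for every $t$. Since $\E_0D_1^2=a_*^4$ and $\E_1D_1^2\le Ca_*^2$, it gives
\[
\E_0W^2\le C\delta,\qquad\E_1W^2\le C(\delta+a_*^2),\qquad\text{where }\ \delta\doteq\Delta+\varrho^4 .
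\]
For $|x|\le1/2$ we have $1+tx\le e^{x^2}(1+x)^t$. Hence $\Lambda_t\le e\Lambda_1^t$, and H\"older's inequality yields
\[
\E_tW^2\le e(\E_0W^2)^{1-t}(\E_1W^2)^t\le C\delta(1+a_*^2/\delta)^t .
\]
Choose $t=1/\log(e+a_*^2/\delta)$. Then $\E_tW^2\le C\delta$, and the second inequality in \eqref{eq.three} gives $t\varrho^3\le C\delta$. Together with (a), this shows that
\[
\omega\le C\delta\log(e+a_*^2/\delta).
\]
Write $y=\log(e+a_*^2/\omega)$ and $\delta=x\omega/y$. If $x\le1$, then $\log(e+a_*^2/\delta)\le y+\log(y/x)\le y(2-\log x)$, so $1\le Cx(2-\log x)$. In all cases, therefore, $\delta\ge c\omega/y$. Since $\varrho^4\le\omega^{4/3}$ and $y\le\log(e+1/\omega)$, the term $\varrho^4$ in $\delta$ can be absorbed when $\omega$ is small enough.
\end{proof}

\section{A correction of the OLS estimators}
\label{sec:upper}

In this section we attain the rate $\omega$. The observations with very small weights estimate $\sigma^2$ while contributing almost nothing to $\hat\theta$. Compare this estimate with the average of the squared residuals weighted by $a_i^2$. The difference has mean close to zero, and its covariance with $\hat\theta$ is close to the third cumulant of $\hat\theta$. So, whenever $\hat\theta$ is noticeably skewed, subtracting a multiple of the difference reduces the variance. We then restore the variance by adding Poisson noise of the opposite skewness.

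From now on $R\ge6m$, constants may depend on $p$, $R$ and $M$, and $\mu_{j,i}\doteq\E\eps_i^j$. For $1\le j\le6$, the symbol $O_j(x)$ stands for $x$ times a rv, or a random vector, whose $L^{R/j}$ norm is at most $C$. By H\"older's inequality, $O_j(x)O_k(y)=O_{j+k}(xy)$ when $j+k\le6$.

We need two lemmas. The first lets us form residuals with small leverages in an arbitrary design. It is a form of the reweighting theorem of \citet{Cohen2015}, and we include a proof.

\begin{lemma}
\label{lem.leverage}
Let $J\subset\{1,\ldots,n\}$ and $\ell\ge1$. There are a set $I\subset J$ with $\card(J\smallsetminus I)\le p\ell^2$, and vectors $\bm u_i,\bm v_i\in\RR^p$, $i\in J$, such that
\[
|\bm v_i|\le|\bm u_i|\le1/\ell,\qquad\sum_{i\in J}|\bm u_i|^2\le p,\qquad
\sum_{j\in J}(\bm u_i^T\bm v_j)\bm x_j=\bm x_i\ \text{ for } i\in I .
\]
\end{lemma}

\begin{proof}
For $\delta>0$ put $\mathbf M=\delta\mathbf I_p+\sum_J\pi_i\bm x_i\bm x_i^T$. Minimize $\log\det\mathbf M-\ell^{-2}\sum_J\log\pi_i$ over $\pi_i\in(0,1]$; a minimizer exists because the function tends to infinity when some $\pi_i\to0$. Set $\bm u_i=\pi_i^{1/2}\mathbf M^{-1/2}\bm x_i$, $\bm v_i=\pi_i^{1/2}\bm u_i$ and $I=\{i:\pi_i=1\}$. The first-order conditions give $|\bm u_i|^2\le\ell^{-2}$, with equality outside $I$. Also $\sum|\bm u_i|^2=\operatorname{tr}(\mathbf I_p-\delta\mathbf M^{-1})\le p$, which bounds $\card(J\smallsetminus I)$. For $i\in I$,
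\[
\sum_{j\in J}(\bm u_i^T\bm v_j)\bm x_j=\bm x_i-\delta\mathbf M^{-1/2}\bm u_i,\qquad|\delta\mathbf M^{-1/2}\bm u_i|\le\delta^{1/2}.
\]
Let $\delta\to0$ along a sequence on which $I$ is constant and the vectors converge.
\end{proof}

With these vectors we define the observable residuals
\begin{equation}
\label{eq.e}
e_i\doteq Y_i-\bm u_i^T\sum_{j\in J}\bm v_jY_j=\eps_i-\bm u_i^T\bm z,\quad i\in I,
\qquad\text{where }\ \bm z\doteq\sum_{j\in J}\bm v_j\eps_j=O_1(1).
\end{equation}

\begin{lemma}
\label{lem.plug}
Let $2\le j\le6$, and let $\bm w=(w_i)$ be nonrandom weights. If the $\hat\eps_i$ are the residuals of a least squares fit to a fixed subsample, or the residuals \eqref{eq.e}, then
\begin{equation}
\label{eq.plug1}
\sum w_i(\hat\eps_i^{\,j}-\mu_{j,i})=O_j(|\bm w|).
\end{equation}
For the residuals \eqref{eq.e} we also have
\begin{equation}
\label{eq.plug2}
\sum_Iw_ie_i^j=\sum_Iw_i\eps_i^j-j\Big(\sum_Iw_i\mu_{j-1,i}\bm u_i\Big)^T\bm z+O_j(|\bm w|/\ell).
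\end{equation}
\end{lemma}

\begin{proof}
In both cases $\hat{\bm\eps}=\bm\eps-\bm\eta$ with $|\bm\eta|=O_1(1)$. For a least squares fit this follows from \eqref{eq.MZ}, since $\bm\eta$ is the projection of $\bm\eps$ on a space of dimension at most $p$. Now \eqref{eq.plug1} follows from \eqref{eq.MZ} and
\[
\sum|w_i|\,|\hat\eps_i^{\,j}-\eps_i^j|\le C|\bm\eta|\Big(\sum w_i^2\eps_i^{2j-2}\Big)^{1/2}+C|\bm w|\,|\bm\eta|^j .
\]
For \eqref{eq.plug2}, expand $(\eps_i-\bm u_i^T\bm z)^j$. In the term linear in $\bm z$, \eqref{eq.MZ} gives $\sum w_i(\eps_i^{j-1}-\mu_{j-1,i})\bm u_i=O_{j-1}(|\bm w|/\ell)$. For the terms of degree $l\ge2$ in $\bm z$, use $\sum|w_i||\bm u_i|^l\le\sqrt p\,|\bm w|/\ell$.
\end{proof}

\begin{theorem}
\label{theo.upper}
Let $m\ge4$, $R\ge6m$ and $M\ge M_R$. For every design and every $\bm\alpha$ there is a randomized estimator $T$ such that
\[
\Delta_m(T)\le C\omega,
\]
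where $C$ depends only on $p$, $R$ and $M$.
\end{theorem}

\begin{proof}
If $\omega>1/(2p)$, take $T=\hat\theta$. Assume that $\omega\le1/(2p)$.

\medskip\noindent{\it Step 1: a preliminary estimate of the skewness.}
The set $S=\{i:|a_i|\le\omega\}$ has at least $1/\omega$ elements. Place each $i\notin S$ in a set $A$ with probability $1/2$, independently, and let $B\supset S$ be the complement of $A$. Let $\hat\eps_i$ be the residuals of separate least squares fits to $A$ and to $B$. Put
\[
\kappa_A=\sum_Aa_i^3\mu_{3,i},\qquad\kappa_B=\sum_Ba_i^3\mu_{3,i},\qquad
\hat\kappa=\sum_Aa_i^3\hat\eps_i^{\,3},\qquad\hat\sigma^2=\frac1{\card B}\sum_B\hat\eps_i^{\,2}.
\]
The contribution of $S$ to $\kappa_A-\kappa_B$ is $O(\omega)$, and the rest is a sum with independent random signs. So \eqref{eq.MZ} and \eqref{eq.plug1} give
\begin{equation}
\label{eq.pilot}
\hat\kappa-\kappa_A=O_3(\omega),\qquad\hat\kappa-\kappa_B=O_3(\omega),\qquad\hat\sigma^2-\sigma^2=O_2(\sqrt\omega).
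\end{equation}
With a constant $h>0$ to be fixed in Step 5, define
\[
\ell=\min\big\{1+\lfloor h|\hat\kappa|/\omega\rfloor,\ \lfloor(2p\omega)^{-1/2}\rfloor\big\},\qquad
\lambda=\ell\operatorname{sgn}\hat\kappa,\qquad\rho=(\omega/\ell)^{1/3},
\]
where $\operatorname{sgn}0=1$. Then $\ell\ge1$, $\ell^2\omega\le1$, $\sqrt\omega\le\rho\le1/\ell$ and $\ell\rho^2\le\sqrt\omega$.

In Steps 2--4 we condition on $A$ and on $(Y_i)_{i\in A}$. This fixes $\lambda$ and does not change the law of the errors in $B$. The bounds are uniform in the conditioning and in $h$, so they also hold unconditionally.

\medskip\noindent{\it Step 2: the quadratic correction.}
Apply Lemma~\ref{lem.leverage} to $J=\{i\in B:|a_i|\le\rho\}\supset S$. Since $\card(B\smallsetminus J)\le\omega^2/\rho^6=\ell^2$, we have
\begin{equation}
\label{eq.card}
\card(B\smallsetminus I)\le(p+1)\ell^2,\qquad\card(I\cap S)\ge1/\omega-p\ell^2\ge1/(2\omega).
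\end{equation}
Let $q_i=\sum_Ia_j^2/\card(I\cap S)$ for $i\in I\cap S$, and $q_i=0$ otherwise. Thus $q_i\le2\omega$ and $\sum q_i\le1$. Set $c_i=\lambda(a_i^2-q_i)$ on $I$ and $c_i=0$ elsewhere, so that $\sum c_i=0$. With $d_i=(a_i^2+q_i)^{1/2}$ we have $\sum d_i^2\le2$ and $\sum d_i^6\le C\omega^2$. The Cauchy--Schwarz inequality and the definitions give
\begin{equation}
\label{eq.d}
\begin{gathered}
\sum d_i^4\le C\omega,\qquad\sum d_i^3\le C\sqrt\omega,\qquad d_i\le\sqrt3\rho\ \text{ on } J,\\
|c_i|\le\ell d_i^2,\qquad|c_i|\le Cd_i,\qquad|c_i|\le3\ell\rho^2\le3\sqrt\omega .
\end{gathered}
\end{equation}
For $i\in J$ put $\bm t_i=2c_i\bm u_i-\big(\sum_Ic_j\bm u_j\bm u_j^T\big)\bm v_i$. Then
\begin{equation}
\label{eq.t}
\Big(\sum_J|\bm t_i|^2\Big)^{1/2}\le C\ell\rho^2\le C\sqrt\omega .
\end{equation}
Define the statistic
\[
T_0=\hat\theta-\sum_Ic_ie_i^2-\hat\sigma^2\sum_J\bm t_i^T\bm v_i .
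\]
Substituting \eqref{eq.e}, and using $\sum c_i=0$, \eqref{eq.pilot} and \eqref{eq.t}, we obtain
\begin{equation}
\label{eq.T0}
T_0-\theta=L_A+U+P+O_2(\omega),
\end{equation}
where $L_A=\sum_Aa_i\eps_i$, $U=\sum_BU_i$, and
\[
U_i=a_i\eps_i-c_i(\eps_i^2-\sigma^2)=O_2(d_i),\qquad
P=\Big(\sum_J\bm t_i\eps_i\Big)^T\bm z-\sigma^2\sum_J\bm t_i^T\bm v_i=O_2(\sqrt\omega).
\]

\medskip\noindent{\it Step 3: the variance to be restored.}
Let $\phi_i(x)=2a_ic_ix^3-c_i^2(x^2-\sigma^2)^2$. The reduction in variance and its estimator are
\begin{equation}
\label{eq.Vbar}
\bar V=\sigma^2\sum_Ba_i^2-\Var U=\sum_I\E\phi_i(\eps_i),\qquad
V=\sum_I\big\{2a_ic_ie_i^3-c_i^2(e_i^2-\hat\sigma^2)^2\big\}.
\end{equation}
By \eqref{eq.plug1}, \eqref{eq.pilot} and \eqref{eq.d},
\[
V-\sum_I\phi_i(e_i)=2(\hat\sigma^2-\sigma^2)\sum_Ic_i^2(e_i^2-\sigma^2)-(\hat\sigma^2-\sigma^2)^2\sum_Ic_i^2=O_4(\omega).
\]
The coefficients of $\phi_i$ are bounded by $C\ell d_i^3$, and $(\sum\ell^2d_i^6)^{1/2}\le C\ell\omega$. So \eqref{eq.plug2} gives
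\begin{equation}
\label{eq.V}
V=\bar V+V_0+O_4(\omega),\qquad V_0=\sum_JV_i,\qquad V_i=\phi_i(\eps_i)-\E\phi_i(\eps_i)-\bm\psi^T\bm v_i\eps_i,
\end{equation}
where $\bm\psi=\sum_I(6\sigma^2a_ic_i-4c_i^2\mu_{3,i})\bm u_i$. We have $|\bm\psi|\le C\ell\omega$, and therefore $V_0=O_4(\ell\omega)$. In particular, $\sum_J\|V_i\|_2^2\le C\omega$.

\medskip\noindent{\it Step 4: the third cumulant to be removed.}
Put $g_i=\E(\eps_iU_i)=\sigma^2a_i-c_i\mu_{3,i}$, $\bar{\bm t}=\sum_Jg_i\bm t_i$ and $\bar{\bm v}=\sum_Jg_i\bm v_i$. Define
\begin{equation}
\label{eq.gamma}
\begin{split}
\gamma&=\E U^3+3\Cov(U,V_0)+6\bar{\bm t}^{\,T}\bar{\bm v}\\
&=\sum_B\E\{U_i^3+3U_i\phi_i(\eps_i)\}+(6\bar{\bm t}-3\bm\psi)^T\bar{\bm v}.
\end{split}
\end{equation}
We claim that
\begin{equation}
\label{eq.small}
|\E U^3-\kappa_B|+|\Cov(U,V_0)|+|\bar{\bm t}^{\,T}\bar{\bm v}|\le C\ell\omega .
\end{equation}
The first term is at most $C\sum|c_i|d_i^2\le C\ell\omega$, and the second is at most $\|U\|_2\|V_0\|_2\le C\ell\omega$. For the third, recall that $\bm a$ lies in the column space of $\X$. By Lemma~\ref{lem.leverage}, $\bm u_i^T\sum_Ja_j\bm v_j=a_i$ for $i\in I$. Hence
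\[
|\bm u_i^T\bar{\bm v}-\sigma^2a_i|\le C\ell^{-1}\Big(\sum c_j^2\Big)^{1/2}\le C\sqrt\omega,\qquad i\in I,
\]
and consequently
\[
|\bar{\bm t}^{\,T}\bar{\bm v}|=\Big|\sum_Ic_i\big\{2g_i\bm u_i^T\bar{\bm v}-(\bm u_i^T\bar{\bm v})^2\big\}\Big|\le C\sum_I\ell d_i^2(d_i^2+\omega)\le C\ell\omega .
\]

Next we estimate $\gamma$. The sum in the second line of \eqref{eq.gamma}, and each coordinate of $\bm\psi$, $\bar{\bm t}$ and $\bar{\bm v}$, consists of a bounded number of terms $\sigma^{2l}\sum_Bw_i\mu_{j,i}$ with known weights. Here $j\in\{0,3,4,5,6\}$, with $2l+j\le6$ for the sum and $2l+j\le3$ for the vectors. Let $\hat\gamma$ be obtained by replacing $\sigma^2$ by $\hat\sigma^2$ and $\mu_{j,i}$ by $\hat\eps_i^{\,j}$ in these terms. By \eqref{eq.plug1} and \eqref{eq.pilot}, the error in one term is
\[
O_{2l+j}\Big(|\bm w|\mathbf 1_{\{j\ne0\}}+\sqrt\omega\sum|w_i|\Big).
\]
For the sum and for $\bm\psi$ we have $|w_i|\le Cd_i^3$, so the errors are $O_6(\omega)$ and $O_3(\omega)$. By \eqref{eq.d} and \eqref{eq.t}, the error is $O_3(\omega)$ for $\bar{\bm t}$ and $O_3(\sqrt\omega)$ for $\bar{\bm v}$. Since $|\bar{\bm t}|+|\bm\psi|\le C\sqrt\omega$ and $|\bar{\bm v}|\le C$, we conclude that
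\begin{equation}
\label{eq.G}
G\doteq-\hat\kappa-\hat\gamma=-\kappa_A-\gamma+O_6(\omega).
\end{equation}

\medskip\noindent{\it Step 5: the added noise.}
Put $V_+=\max\{V,\omega\}$. Given the data and $A$, let $N$ be $G/V_+$ times a centered Poisson rv with parameter $V_+^3/G^2$. If $G=0$, let $N$ be centered normal with variance $V_+$. Our estimator is
\[
T=T_0+N .
\]
The conditional cumulants of $N$ are $0$, $V_+$, $G$ and, for $j\ge4$, $G^{j-2}/V_+^{j-3}$. We show that the reduction in variance is large enough to make the latter negligible.

By \eqref{eq.card}, $\sum_{B\smallsetminus I}|a_i|^3\le C\ell\omega$. Also $\sum q_i|a_i|\le\omega$, because $q_i=0$ outside $S$, and $\sum c_i^2\le C\ell^2\omega$. So \eqref{eq.Vbar} gives
\[
\bar V\ge2\lambda\kappa_B-C_0\ell^2\omega,
\]
where $C_0$ depends only on $p$, $R$ and $M$. Fix $h=2/(C_0+2)$. Then $2\lambda\hat\kappa\ge(C_0+2)\ell(\ell-1)\omega$. Furthermore, either $|\hat\kappa|\le\ell\omega/h$, or $\ell=\lfloor(2p\omega)^{-1/2}\rfloor$ and then $|\kappa_A|+|\kappa_B|\le C\sqrt\omega\le C\ell\omega$. Combining these facts with \eqref{eq.pilot}, \eqref{eq.V}, \eqref{eq.small} and \eqref{eq.G}, we find a rv $\zeta\ge1$ with $\zeta=O_6(1)$ such that
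\[
V\ge2\ell^2\omega-\zeta\ell\omega\ge\ell^2\omega-\zeta^2\omega,\qquad|G|\le C\ell\omega+\zeta\omega .
\]
It follows that $G^2\le C\zeta^2\omega V_+$ and $|G|\le C\zeta V_+$. Therefore
\begin{equation}
\label{eq.noise}
0\le V_+-V\le2\zeta^2\omega,\qquad|G|^{j-2}/V_+^{j-3}\le C\zeta^{j-2}\omega,\quad4\le j\le m .
\end{equation}

\medskip\noindent{\it Step 6: the moments of $T$.}
All series in $s$ below are formal and are truncated after $s^m$. Expectations and $O(\cdot)$ bounds apply to each coefficient. We write $F_1\equiv F_2$ when $F_1-F_2=O(\omega)$. Enlarge $\zeta$, keeping $\zeta=O_6(1)$, so that it dominates $|L_A|$, $|U|$, $|P|/\sqrt\omega$, $|V_0|/\sqrt\omega$, and the absolute remainders in \eqref{eq.T0}, \eqref{eq.V} and \eqref{eq.G} divided by $\omega$. Since $R\ge6m$, we have $\E\zeta^m\le C$.

The $r$th moment of $T-\theta$, given the data and $A$, is a sum of products of conditional cumulants whose orders add up to $r$. By \eqref{eq.noise}, replacing these cumulants by $L_A+U+P$, $\bar V+V_0$, $-\kappa_A-\gamma$, $0,0,\ldots$ changes it by at most $C\omega\zeta^r$. The terms of degree at least two in $(P,V_0)$ obey the same bound. Thus
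\begin{equation}
\label{eq.series}
\E e^{s(T-\theta)}\equiv\E\Big[e^{sL_A-s^3\kappa_A/6}\;e^{s^2\bar V/2-s^3\gamma/6}\;e^{sU}\big(1+sP+s^2V_0/2\big)\Big].
\end{equation}
Condition again as in Steps 2--4, and write $\tilde\E(\cdot)=\E(\,\cdot\,e^{sU})/\E e^{sU}$. This functional factorizes over functions of distinct errors in $B$, and
\[
\tilde\E\eps_i=sg_i+O(d_i^2),\qquad\tilde\E\eps_i^2-(\tilde\E\eps_i)^2=\sigma^2+O(d_i),\qquad
\tilde\E V_i=s\E(U_iV_i)+O(d_i^2\|V_i\|_2).
\]
By \eqref{eq.d} and the Cauchy--Schwarz inequality, $\tilde\E V_0\equiv s\Cov(U,V_0)$. Using also \eqref{eq.t},
\[
\tilde\E P=\big\{s\bar{\bm t}+O(\omega)\big\}^T\big\{s\bar{\bm v}+O(\sqrt\omega)\big\}+O\Big(\sum_J|\bm t_i||\bm v_i|d_i\Big)\equiv s^2\,\bar{\bm t}^{\,T}\bar{\bm v},
\]
because the last sum is at most $C\ell\rho^3=C\omega$. The cumulants of $U$ of orders $4,\ldots,m$ are $O(\sum d_i^4)=O(\omega)$. The squares of the quantities in \eqref{eq.small} are $O(\omega)$ as well. By the first line of \eqref{eq.gamma},
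\[
\E\big[e^{sU}(1+sP+s^2V_0/2)\big]\equiv\exp\big(s^2\Var U/2+s^3\gamma/6\big).
\]
Insert this in \eqref{eq.series} and use \eqref{eq.Vbar}. We obtain
\[
\E e^{s(T-\theta)}\equiv\E\exp\Big(sL_A-\frac{s^3\kappa_A}6+\frac{s^2\sigma^2}2\sum_Ba_i^2\Big)\equiv e^{s^2\sigma^2/2},
\]
since, given $A$, the cumulants of $L_A$ are $0$, $\sigma^2\sum_Aa_i^2$, $\kappa_A$, and then $O(\omega)$. All bounds are uniform over $\mathcal{LM}(R,M)$, so the theorem follows.
\end{proof}

\section{On the optimal rate of convergence}
\label{sec:rate}

We now fix $p$, $m\ge4$, $R\ge6m$ and $M\ge M_R$, and let $n\to\infty$.

\subsection{Canonical CLT case}

Let $Y_i=\mu+\eps_i$, so that $\theta=\sqrt n\mu$, $a_i=n^{-1/2}$ and $\tau=n^{-1/2}$. The set $K$ in the proof of Theorem~\ref{theo.lower}(a) is empty, and the errors used there are iid. Together with \eqref{eq.OLS}, this gives the following.

\begin{corollary}
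\label{cor.CLT}
In the location model $\Delta_m^*\asymp n^{-1/2}$, and the sample mean attains this order. The same is true if $\mathcal{LM}(R,M)$ is restricted to iid errors.
\end{corollary}

\begin{remark}
Thus no estimator improves uniformly on the rate of \citet{Bahr1965} for the first four moments together. This agrees with the second-order theory cited in Section~\ref{sec:intro}. Here the bound holds for every $n$, and the estimator need not be regular or have a stochastic expansion.
\end{remark}

\subsection{General case}

\begin{corollary}
\label{cor.general}
If $a_*\to0$, then $\Delta_m^*=\omega^{1+o(1)}$. If in addition $a_*^2=O(\omega)$, then $\Delta_m^*\asymp\omega$. In particular, if $a_*=O(n^{-1/2})$, then
\[
\Delta_m^*\asymp\tau,\qquad\Delta_m(\hat\theta)\asymp n^{-1/2},
\]
and OLS attains the optimal order if and only if $\liminf\sqrt n\,\tau>0$.
\end{corollary}

\begin{proof}
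The first two statements follow from Theorems~\ref{theo.lower} and~\ref{theo.upper}. If $a_*=O(n^{-1/2})$, then $(\sum a_i^6)^{1/2}\le a_*^2=O(1/n)=O(\tau)$ and $\sum|a_i|^3\le a_*$. It remains to use \eqref{eq.OLS}.
\end{proof}

The condition $a_*=O(n^{-1/2})$ holds whenever the regressors are bounded and $n^{-1}\X^T\X$ has a nonsingular limit. It also holds in the first three examples below.

\begin{example}
Let $Y_i=\beta_0+\beta_1i+\eps_i$, and consider the slope. Then $a_i=\{i-(n+1)/2\}\{12/(n^3-n)\}^{1/2}$. For $t\asymp n^{-3/4}$, the number of weights in $[-t,t]$ is asymptotic to $tn^{3/2}/\sqrt3$. Hence $\tau\sim3^{1/4}n^{-3/4}$ and $\Delta_m^*\asymp n^{-3/4}$.
\end{example}

\begin{example}
Let $Y_i=i^d\mu+\eps_i$, where $d>0$. Then $a_i\asymp i^dn^{-d-1/2}$, and so $\Delta_m^*\asymp n^{-(2d+1)/(2d+2)}$. Every exponent strictly between $1/2$ and $1$ occurs.
\end{example}

\begin{example}
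Consider the difference of two group means in a balanced one-way layout. With two groups, $|a_i|=n^{-1/2}$ for all $i$ and $\Delta_m^*\asymp n^{-1/2}$. With three groups, a third of the weights vanish and $\Delta_m^*\asymp n^{-1}$. The improvement is due to the group that OLS ignores.
\end{example}

\begin{example}
\citet[Proposition~2]{AM2016} obtain slowly converging third moments from the model $Y_i=x_i\mu+\eps_i$, where $b>0$, $x_i=k^{b/2}$ if $i=\lfloor k^{b+1}\rfloor$ for an integer $k$, and $x_i=0$ otherwise. Put $k_n=n^{1/(b+1)}$. Summing the powers of $k$ gives $\sum|a_i|^3\asymp k_n^{-1/2}$ and $a_*^2\asymp(\sum a_i^6)^{1/2}\asymp k_n^{-1}$, while $\tau\asymp1/n$. Therefore
\[
\Delta_m(\hat\theta)\asymp n^{-1/(2b+2)},\qquad\Delta_m^*\asymp n^{-1/(b+1)}.
\]
For these designs the exponent of OLS can be doubled, and no further improvement is possible.
\end{example}

\section{Discussion}
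\label{sec:disc}

We have bounded the best rate of moment convergence over $\mathcal{LM}(R,M)$ from both sides. The two terms of $\omega$ correspond to two obstacles. A third cumulant of order $\tau$ is compatible with near efficiency of OLS, so that too little variance can be saved to pay for its removal. A third cumulant of order $(\sum a_i^6)^{1/2}$ cannot be reliably distinguished from zero. Theorem~\ref{theo.upper} shows that skewness above these two levels can be removed, while the mean squared error changes by only $O(\omega)$.

Some questions remain. We do not know whether the logarithm in Theorem~\ref{theo.lower}(b) can be removed when $a_*^2/\omega$ is unbounded. The estimator of Theorem~\ref{theo.upper} is randomized and uses the bound $M$, and we have not tried to weaken the condition $R\ge6m$. Finally, for general designs our lower bounds use errors with different distributions, as the model of \citet{AM2016} allows. If the errors are known to be iid, faster rates may be possible outside the location model.

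\begin{thebibliography}{99}

\bibitem[Afendras and Markatou(2016)]{AM2016}
Afendras G, Markatou M (2016) Uniform integrability of the OLS estimators, and the convergence of their moments. TEST 25:775--784. arXiv:1511.02962

\bibitem[von Bahr(1965)]{Bahr1965}
von Bahr B (1965) On the convergence of moments in the central limit theorem. Ann Math Statist 36:808--818

\bibitem[Bhattacharyya(1946)]{Bhatt1946}
Bhattacharyya A (1946) On some analogues of the amount of information and their use in statistical estimation. Sankhy\=a 8:1--14

\bibitem[Cohen et~al.(2015)]{Cohen2015}
Cohen MB, Lee YT, Musco C, Musco C, Peng R, Sidford A (2015) Uniform sampling for matrix approximation. In: Proceedings of the 2015 Conference on Innovations in Theoretical Computer Science, pp 181--190

\bibitem[Gill and Levit(1995)]{GL1995}
Gill RD, Levit BY (1995) Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. Bernoulli 1:59--79

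\bibitem[H\'ajek(1970)]{Hajek1970}
H\'ajek J (1970) A characterization of limiting distributions of regular estimates. Z Wahrsch Verw Gebiete 14:323--330

\bibitem[Hall(1982)]{Hall1982}
Hall P (1982) Bounds on the rate of convergence of moments in the central limit theorem. Ann Probab 10:1004--1018

\bibitem[Hall(1992)]{Hall1992}
Hall P (1992) On the removal of skewness by transformation. J Roy Statist Soc Ser B 54:221--228

\bibitem[Hirukawa et~al.(2026)]{HTH2026}
Hirukawa J, Taniguchi M, Hallin M (2026) A second-order extension of H\'ajek's convolution theorem with statistical applications. arXiv:2609.32718

\bibitem[Klartag and Sodin(2012)]{KS2012}
Klartag B, Sodin S (2012) Variations on the Berry--Esseen theorem. Theory Probab Appl 56:403--419

\bibitem[Koopmann(1982)]{Koopmann1982}
Koopmann R (1982) Parametersch\"atzung bei a priori Information. Vandenhoeck \& Ruprecht, G\"ottingen

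\bibitem[Pfanzagl(1979)]{Pfanzagl1979}
Pfanzagl J (1979) First order efficiency implies second order efficiency. In: Jure\v ckov\'a J (ed) Contributions to Statistics: Jaroslav H\'ajek Memorial Volume. Academia, Prague, pp 167--196

\bibitem[P\"otscher and Preinerstorfer(2024)]{PP2024}
P\"otscher BM, Preinerstorfer D (2024) A comment on: ``A modern Gauss--Markov theorem''. Econometrica 92:913--924

\end{thebibliography}

\end{document}
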